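\documentclass[prb,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A random constraint satisfaction problem that clusters\\ while its solution-pair entropy stays concave}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cavity calculations for random $K$-SAT and $K$-XORSAT find that the entropy $s(q)$ of solution pairs with overlap $q$ loses its concavity at a constraint density $\alpha_{cm}$ below the clustering threshold $\alpha_d$. This heterogeneity transition has been proposed as a general precursor of clustering. We prove that the order can be reversed. For every even $K\ge 10^6$ we construct one Boolean predicate, of large but fixed arity, and place it on uniformly random tuples of spins with random signs. In suitable units of density, every large-size limit point of $s(q)$ is strictly concave for $\alpha\le 10^{-3}$, with overlap susceptibility at most $2$. Yet for $12\ln K/K\le\alpha\le 10^{-3}$, all but an exponentially small fraction of the solutions lie in exponentially many clusters, separated by extensive distances and energy barriers. Thus $\alpha_{cm}$ can exceed $\alpha_d$ by an arbitrarily large factor.
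\end{abstract}

\maketitle

\section{Introduction}

The solutions of a random constraint satisfaction problem (CSP) form a random subset of the hypercube, whose geometry is a standard testing ground for mean-field theories of glasses. Its best known feature is the clustering transition: beyond a constraint density $\alpha_d$, almost all solutions fall into exponentially many well separated groups\cite{Krzakala}. Clustering was proved for random $K$-SAT at high density by excluding solution pairs at intermediate distances\cite{MMZ,ART}. It was then proved at much lower densities, and for other problems, by studying the surroundings of a typical solution\cite{ACO,MRT}.

Following the simulations of Ref.~\cite{ZhouMa}, Zhou\cite{Zhou} asked what happens before $\alpha_d$. With the cavity method he located a density $\alpha_{cm}$ at which the entropy of solution pairs ceases to be a concave function of their overlap. Beyond $\alpha_{cm}$, two solutions bound by a field undergo a first-order transition. He found $\alpha_{cm}=0.6182<\alpha_d=0.818$ for $3$-XORSAT and $\alpha_{cm}=3.75<\alpha_d=3.87$ for $3$-SAT. From this he drew a general picture for random CSPs: communities of solutions form at $\alpha_{cm}$ and later separate into clusters. The picture was developed further in Ref.~\cite{ZhouWang}, and it agrees with the behavior of coupled copies of mean-field glass models\cite{FP,Mezard}. Garrahan\cite{Garrahan} showed that a transition of coupled copies need not signal a glass transition of a single copy. Our concern is the other implication, namely whether clustering forces a transition of coupled copies.

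In this paper we show that it does not, so the inequality $\alpha_{cm}<\alpha_d$ cannot be extended to all random CSPs, even up to a constant factor. The example is built from a single Boolean predicate of large fixed arity, placed at random exactly as the clauses of random $K$-SAT are. Its solution space shatters at an arbitrarily small fraction of the satisfiability threshold. Up to a fixed fraction of that threshold, every limit point of its pair entropy is strictly concave. This concerns the number of pairs in a typical formula, and no annealed or cavity approximation is made.

The closest earlier observations are that exceptional solutions can have a different geometry from typical ones. This is discussed for $K$-SAT in Ref.~\cite{ACO}. Close pairs of solutions also coexist with isolated typical solutions in the binary perceptron\cite{Baldassi} and in $K$-SAT with growing clause width\cite{Zhao}. Concavity asks for much more than the existence of close pairs, since their number must be controlled at every distance. We achieve this by combining constraints of many different sizes. To our knowledge, no random CSP with both clustering and a strictly concave pair entropy was known before.

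\section{Theory}

Let $\mathcal S\subset\{\pm1\}^N$ be the solution space of a formula on $N$ vertices. The overlap of two solutions is $q=N^{-1}\sum_i\sigma_i^1\sigma_i^2$. As in Ref.~\cite{Zhou}, put
\begin{equation}
Z(x)=\sum_{\sigma^1,\sigma^2\in\mathcal S}\exp\Bigl(x\sum_{i=1}^N\sigma_i^1\sigma_i^2\Bigr),
\qquad
\chi_N(x)=\frac1N\frac{d^2}{dx^2}\ln Z(x).
\end{equation}
We call a function $\phi$ a \emph{limiting free entropy} if, along some sequence of sizes, $N^{-1}\ln Z(x)\to\phi(x)$ in probability for every real $x$. The mean overlap is then $\overline q(x)=\phi'(x)$. Along the same sequence, the pair entropy is
\begin{equation}
s(q)=\lim_{\epsilon\to0}\lim_{N\to\infty}\frac1N\ln\#\{\text{solution pairs with overlap within $\epsilon$ of $q$}\}.
\end{equation}
We define $\alpha_{cm}$ as the infimum of the densities at which some limiting free entropy has a jump of $\overline q$ or gives a non-concave $s$.

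We now describe the model. Fix an even integer $K\ge10^6$. A \emph{row} is a list of $K$ literals $\pm\sigma_i$, whose positions we call \emph{slots}. Its first six literals form its \emph{head}, and the other $K-6$ form its \emph{tail}. Heads and tails are called \emph{blocks}, and the value of a block is the product of its literals. A \emph{bundle} of size $k$ consists of $k$ rows. It is satisfied if at least one of two options holds:
\begin{equation}
\begin{array}{ll}
\text{long option:}&\text{head}\times\text{tail}=1\text{ in all $k$ rows},\\[2pt]
\text{short option:}&\text{head}=1\text{ in all $k$ rows}.
\end{array}
\end{equation}
Let $k_0=\lceil24Ke^K\rceil$ and $k_t=2^tk_0$. The predicate $\Psi_{K,T}$ is the conjunction, on disjoint arguments, of $2^{T-t}$ bundles of size $k_t$ for each $t=1,\dots,T$. It has $R=T2^Tk_0$ rows, and each bundle size accounts for a fraction $1/T$ of them.

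A random formula has $M$ independent constraints. Each applies $\Psi_{K,T}$ to a uniformly random tuple of $KR$ distinct vertices, with uniformly random signs. We measure the density in rows per vertex, so that $M=\lfloor\alpha N/R\rfloor$ and the formula has $m=RM$ rows. Ratios of thresholds do not depend on this choice of units. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{thm}
Let $K\ge10^6$ be even, and let $T$ be sufficiently large in terms of $K$.

(a) Let $12\ln K/K\le\alpha\le10^{-3}$. There is $c>0$ such that w.h.p.\ all but a fraction $e^{-cN}$ of the solutions lie in disjoint clusters with the following properties. Each cluster has diameter at most $2N/K^2$, holds at most a fraction $2^{-N/2}$ of the solutions, and is at Hamming distance at least $N/(2K)$ from every solution outside it. Every path of single-spin flips from a cluster to a solution outside it visits a configuration that violates at least $M/20$ constraints.

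(b) Let $0<\alpha\le10^{-3}$. Every sequence of sizes has a subsequence with a limiting free entropy. Every limiting free entropy is differentiable, with $\overline q(0)=0$ and
\begin{equation}\label{eq:lip}
0\le\overline q(x')-\overline q(x)\le2(x'-x)\qquad\text{for all }x\le x'.
\end{equation}
The corresponding $s(q)$ exists on $[-1,1]$, and $s(q)+q^2/4$ is concave.
\end{theorem}

Part (a) is shattering in the sense of Ref.~\cite{ACO}, after removal of an exponentially small fraction of the solutions. Taking $\alpha_d$ to be the onset of shattering, we obtain
\begin{equation}
\alpha_d\le\frac{12\ln K}{K},\qquad \alpha_{cm}\ge10^{-3}.
\end{equation}
For comparison, the expected number of solutions is at most $2^{N-m+m/k_0}$, so the formula is w.h.p.\ unsatisfiable at $\alpha=2$.

The design has a simple heuristic explanation, which the proofs do not use. In a typical solution about half of the bundles take the long option, and their equations produce clusters as in $K$-XORSAT. For two solutions at a small distance $\delta N$, a bundle of size $k$ has relative weight about $e^{-Kk\delta}+e^{-6k\delta}$. It therefore abandons the long option at $\delta\approx1/(Kk)$. If all bundles did so together, the entropy would bend upwards. With sizes spread over $T$ octaves, only a fraction of order $1/T$ of the rows are switching at any given $\delta$. They add a curvature of order $\alpha K/(T\delta)$, which for large $T$ is outweighed by the curvature $-1/\delta$ of the binomial entropy. The design is reminiscent of the heavy-tailed degree distributions of erasure codes\cite{Luby}.

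In the proofs we let the rows be independent, each with $K$ distinct uniformly random vertices. The ensemble of Theorem~\ref{thm} is this one conditioned on no vertex being repeated within a constraint. That event has probability bounded away from zero, so statements that hold w.h.p.\ carry over. The symbol $\E$ denotes the average over formulas, and we assume $\alpha\le10^{-3}$ throughout.

For a set $Y$ of blocks, let $\odd(Y)$ be the set of vertices that occur an odd number of times in $Y$.

\begin{lemma}\label{lem:G}
The following event $\G$ holds w.h.p.: every nonempty set $Y$ of blocks has $|\odd(Y)|>3|Y|$, and at least $e^{-K}N$ vertices belong to no row.
\end{lemma}

\begin{proof}
Fix $Y$ with $|Y|=n$ and reveal its slots one by one. At each step the number of vertices seen an odd number of times changes by $\pm1$. Suppose it ends at $3n$ or less. Then it is at most $9n$ during the last $6n$ steps, and at least $3n/2$ of these steps go down. From such a height, a step goes down with probability at most $9n/(N-K)$. For large $N$ the first property thus fails with probability at most
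\[
\sum_{n=1}^{2m}\binom{2m}{n}2^{6n}\Bigl(\frac{9n}{N-K}\Bigr)^{3n/2}
\le\sum_{n=1}^{2m}\bigl(10\sqrt{n/N}\bigr)^n=o(1),
\]
since $10\sqrt{2\alpha}<1/2$. The fraction of vertices in no row converges in probability to $e^{-K\alpha}>e^{-K}$.
\end{proof}

On $\G$ the $2m$ blocks are linearly independent modulo $2$. Every list of block values is therefore taken by exactly $2^{N-2m}$ configurations. The lists allowed in a bundle $a$ of size $k_a$ form the union of two subgroups $G_L,G_S\subset\{\pm1\}^{2k_a}$, one for each option. Both have order $2^{k_a}$, and their intersection is trivial. Hence
\begin{equation}\label{eq:count}
|\mathcal S|=2^{N-2m}\prod_a(2^{k_a+1}-1)\ge2^{N-m}.
\end{equation}

\section{Application to typical solutions}

We prove Theorem~\ref{thm}(a) by the planting method of Ref.~\cite{ACO}, which is exact here. On $\G$, the block values of a uniformly chosen solution are independent from bundle to bundle and uniform on $G_L\cup G_S$. Draw a list $v$ from this law, independently of the rows. Flipping a set $I$ of spins reverses the value of each block that meets $I$ in an odd number of vertices. Call $v$ \emph{good} if, for every $I$ with $N/K^2\le|I|\le N/K$, the bundles violated after this flip contain more than $m/20$ rows.

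Call a bundle of size $k$ \emph{rigid} if $v$ satisfies its long option and at least $k/3$ of its heads equal $-1$. This has probability at least $(1-e^{-k/18})/2\ge0.49$. Except with exponentially small probability, the rigid bundles therefore contain at least $0.45m$ rows. Fix such a $v$, and a set $I$ with $\delta=|I|/N\in[K^{-2},K^{-1}]$.

For large $N$, a random row meets $I$ in an even number of vertices with probability
\[
\frac{1+(1-2\delta)^K}{2}+O(1/N)\le e^{-K\delta/2},
\]
because $e^{-y}\cosh y<e^{-y/2}$ for $0<y\le1$. A rigid bundle remains satisfied only if all its rows meet $I$ evenly, or all its negative heads meet $I$. This has probability at most
\[
e^{-K\delta k/2}+(6\delta)^{k/3}\le2e^{-K\delta k/2}.
\]
If $I$ shows that $v$ is not good, then some set of rigid bundles with at least $0.4m$ rows remains satisfied. There are at most $m/k_0$ bundles, and at most $(e/\delta)^{\delta N}$ sets $I$ of the given size. A union bound over both choices gives probability at most
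\[
e^{\delta N(1+2\ln K)}\,4^{m/k_0}\,e^{-0.2K\delta m}\le e^{-N/K^2}.
\]
Here we used $K\alpha\ge12\ln K$, $0.4\ln K-1\ge4$ and $k_0\ge K^2$. Summing over $|I|$ shows that $v$ is good except with exponentially small probability. By Markov's inequality, w.h.p.\ all but a fraction $e^{-cN}$ of the solutions have good block values.

For such a solution $\sigma$, let its cluster be the set of solutions at distance less than $N/K^2$ from $\sigma$. Every other solution is farther than $N/K$ from $\sigma$. This gives the diameter and the separation, and it shows that two clusters which meet coincide. A path to an outside solution crosses the shell of distances $[N/K^2,N/K]$ around $\sigma$. There the violated constraints contain more than $m/20$ rows, so there are more than $M/20$ of them. Finally, a cluster has at most $(eK^2)^{N/K^2}\le2^{N/10}$ elements, and Eq.~(\ref{eq:count}) bounds its share of $\mathcal S$. This proves part (a).

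\section{Application to coupled solution pairs}

We first rewrite $Z(x)$ in terms of the spins $\tau_i=\sigma_i^1\sigma_i^2$. Write $\tau_B=\prod_{i\in B}\tau_i$ and $q=N^{-1}\sum_i\tau_i$. Each row has a \emph{long equation} $\tau_{\rm head}\tau_{\rm tail}=1$ and a \emph{short equation} $\tau_{\rm head}=1$. Let $L_a$ be the event that all long equations of bundle $a$ hold, and $S_a$ the event that all its short equations hold.

The block values of $\sigma^2$ are those of $\sigma^1$ multiplied by the $\tau_B$. The number of lists in $G_L\cup G_S$ that stay in $G_L\cup G_S$ under this multiplication is $2^{k_a+1}-1$ if both $L_a$ and $S_a$ hold. It is $2^{k_a}$ if exactly one holds, and $2$ otherwise. In all cases it equals
\begin{equation}\label{eq:w}
w_a(\tau)=2+(2^{k_a}-2)\one_{L_a}+(2^{k_a}-2)\one_{S_a}+\one_{L_a}\one_{S_a}.
\end{equation}
Give each bundle a state $\omega_a\in\{\mathsf O,\mathsf L,\mathsf S,\mathsf B\}$ that selects one of these four terms, in this order. The equations in the selected terms are called \emph{active}. Let $V_\omega$ be their set of solutions, and let $c_\omega$ be the product of the selected coefficients. Put $\rho=\tanh x$, and let $\pi_\rho$ be the law of independent spins with mean $\rho$. On $\G$,
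\begin{equation}\label{eq:Z}
Z(x)=2^{N-2m}(2\cosh x)^N\,\Xi,\qquad
\Xi=\sum_\tau\pi_\rho(\tau)\prod_aw_a(\tau)=\sum_\omega c_\omega\pi_\rho(V_\omega).
\end{equation}
Let $\mu(\omega,\tau)=c_\omega\pi_\rho(\tau)\one_{V_\omega}(\tau)/\Xi$. Then $\chi_N=N^{-1}\sum_{i,j}{\rm Cov}_\mu(\tau_i,\tau_j)$.

All blocks have even length, so $V_\omega=-V_\omega$ and $Z$ is an even function. We therefore take $0<\rho<1$. All statements ``for large $N$'' are uniform for $\rho$ in compact subsets of $(0,1)$.

We use two standard facts. The first is Griffiths' inequality\cite{KS}: under $\pi_\rho$, the conditional probability of an equation $\tau_B=1$ cannot decrease when more equations of this form are imposed. In particular, if $V$ is defined by such equations and $H$ by $n$ short equations, then
\begin{equation}\label{eq:gks}
\pi_\rho(V\cap H)\ge\Bigl(\frac{1+\rho^6}{2}\Bigr)^n\pi_\rho(V).
\end{equation}
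For the second, regard each equation as a set of one or two blocks, and let $E_\omega$ be the span of the active equations under symmetric difference. Then
\begin{equation}\label{eq:fourier}
\one_{V_\omega}(\tau)=|E_\omega|^{-1}\sum_{Y\in E_\omega}\tau_{\odd(Y)}.
\end{equation}

We begin with a rough bound on the overlap. Put $\rho_1=1-e^{-K}/(24K)$, so that $k_0\ge1/(1-\rho_1)$.

\begin{lemma}\label{lem:rough}
On $\G$, for $0<\rho\le\rho_1$, we have $\mu(|q|>\rho^{1/3})\le2e^{-N\rho^2(1-\rho)/20}$.
\end{lemma}

\begin{proof}
Since $V_\omega=-V_\omega$ and $\rho>0$, a negative value of $q$ is no more likely than its opposite. It suffices to bound $\mu(q>\rho^{1/3})$.

If $\rho\le1/3$, then $\rho^{1/3}\ge2\rho$. On $\{q\ge2\rho\}$ we have $\pi_\rho(\tau)\le e^{-N\rho^2/2}\pi_{2\rho}(\tau)$, by Pinsker's inequality. By Eq.~(\ref{eq:fourier}) and Lemma~\ref{lem:G},
\[
\pi_\rho(V_\omega)\ge|E_\omega|^{-1},\qquad
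\pi_{2\rho}(V_\omega)\le|E_\omega|^{-1}(1+4\rho^2)^{2m}.
\]
Hence $\mu(q\ge2\rho\mid\omega)\le e^{-N\rho^2/2+8m\rho^2}$ for every $\omega$, which suffices.

If $\rho\ge1/3$, then $\rho^{1/3}\ge(1+\rho)/2$. Chernoff's bound gives $\pi_\rho(q\ge(1+\rho)/2)\le e^{-N(1-\rho)/16}$. Keeping only the term of $\Xi$ in which all states are $\mathsf S$, and using Eq.~(\ref{eq:gks}), gives $\Xi\ge\rho^{3m}\prod_a2^{k_a-1}$. As $w_a\le2^{k_a+1}$,
\[
\mu(q>\rho^{1/3})\le e^{-N(1-\rho)/16}\rho^{-3m}4^{m/k_0}
\le e^{-N(1-\rho)(1/16-9\alpha-2\alpha)}\le e^{-N(1-\rho)/20}.\qedhere
\]
\end{proof}

For $\rho\le\rho_1$, call $\omega$ \emph{regular} if $\mu(|q|\le\rho^{1/3}\mid\omega)\ge1/2$. For $\rho>\rho_1$, call every $\omega$ regular. By Lemma~\ref{lem:rough}, the irregular $\omega$ have exponentially small probability on $\G$.

Take two independent samples from $\mu$, with bundle states $\omega$ and $\omega'$. Call a bundle \emph{open} unless $\omega_a=\omega'_a=\mathsf S$. The next lemma says that large bundles are rarely open. For a set $W$ of bundles write $k(W)=\sum_{a\in W}k_a$, and put
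\begin{equation}
\lambda=e^{-K}\rho^6(1-\rho)/16.
\end{equation}

\begin{lemma}\label{lem:open}
Let $N$ be large and let $W$ be any set of bundles. Fix all heads, all tails outside $W$, and $n$ specified tails in $W$. Let $\E'$ average over the remaining tails. Then
\[
\E'\bigl[\one_\G\,\mu^{\otimes2}(\omega,\omega'\text{ regular, all bundles of $W$ open})\bigr]
\le2^n\,40^{|W|}e^{-\lambda k(W)}.
\]
\end{lemma}

\begin{proof}
We prove the one-sample bound
\begin{equation}\label{eq:onesample}
\E'\bigl[\one_\G\,\mu(\omega\text{ regular},\ \omega_a\ne\mathsf S\text{ for all }a\in W)\bigr]
\le2^{n+1}9^{|W|}e^{-2\lambda k(W)}.
\end{equation}
If all of $W$ is open, one of the two samples avoids $\mathsf S$ on a subset $W'$ with $k(W')\ge k(W)/2$. Summing Eq.~(\ref{eq:onesample}) over both samples and all such $W'$ gives at most $2^{n+2}10^{|W|}e^{-\lambda k(W)}$. This implies the lemma, which is trivial for empty $W$.

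Fix states other than $\mathsf S$ on $W$. Let $W_L$ be the set of its bundles in state $\mathsf L$, let $W_0=W\setminus W_L$, and write $\ell=k(W_L)$. Put $L=\bigcap_{a\in W_L}L_a$ and $H=\bigcap_{a\in W_L}S_a$. Define a measure on configurations $\tau$ by
\[
\nu(A)=\sum_\eta c_\eta\pi_\rho(V_\eta\cap A),
\]
where $\eta$ ranges over the states of the bundles outside $W$. Neither $\nu$ nor $H$ depends on the tails in $W$. Keeping the terms of $\Xi$ in which all of $W$ is in state $\mathsf S$ gives, by Eq.~(\ref{eq:gks}),
\[
\Xi\ge\nu(H)\Bigl(\frac{1+\rho^6}{2}\Bigr)^{k(W_0)}\prod_{a\in W}(2^{k_a}-2).
\]
The states $\mathsf O$ and $\mathsf B$ have coefficient at most $2$, and dropping their equations can only increase a weight. So the probability that $\omega$ is regular and has the fixed states on $W$ is at most
\begin{equation}\label{eq:gamma}
4^{|W_0|}(1+\rho^6)^{-k(W_0)}\,\Gamma,\qquad
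\Gamma=\begin{cases}
2\nu(L\cap\{|q|\le\rho^{1/3}\})/\nu(H),&\rho\le\rho_1,\\
\nu(L)/\nu(H),&\rho>\rho_1.
\end{cases}
\end{equation}
Since $(1+\rho^6)^{-1}\le e^{-2\lambda}$, it remains to show that $\E'[\one_\G\Gamma]\le2^{n+1}e^{-2\lambda\ell}$. The sum over states then produces the factor $(1+4+4)^{|W|}$ in Eq.~(\ref{eq:onesample}). We use that, for fixed $\tau$, the products of $\tau$ over the averaged tails are independent, with mean $q^{K-6}+O(1/N)$.

Let $\rho\le\rho_1$. If $|q|\le\rho^{1/3}$, each long equation with an averaged tail holds with probability at most $(1+\rho^7)/2$. At least $\ell-n$ rows of $W_L$ have averaged tails. Bounding $\nu(H)$ from below by Eq.~(\ref{eq:gks}), we get
\[
\E'\Gamma\le2^{n+1}\Bigl(\frac{1+\rho^7}{1+\rho^6}\Bigr)^{\ell}
\le2^{n+1}e^{-\rho^6(1-\rho)\ell/2}\le2^{n+1}e^{-2\lambda\ell}.
\]

Now let $\rho>\rho_1$, and put $y=e^{-K}(1-\rho)/4$. Under $\pi_\rho$, the head and the tail of a row are both $-1$ with probability at most $\frac32K(1-\rho)^2$. Its long equation holds with probability at least $1/2$. Given the long equation, the short one therefore fails with probability at most $3K(1-\rho)^2\le y/2$. Griffiths' inequality, applied one row at a time, gives
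\[
\nu(L)\le(1-y/2)^{-\ell}\,\nu(L\cap H).
\]
On $\G$, at least $e^{-K}N$ spins occur in no equation, so they are independent with mean $\rho$ whatever equations are imposed. For large $N$, with probability at least $1/2$ each sign occurs at least $yN$ times among them. Hence
\[
\nu(L\cap H)\le2\nu(L\cap H\cap\{|q|\le1-2y\}).
\]
If $|q|\le1-2y$, each long equation with an averaged tail holds with probability at most $1-y$. Therefore
\[
\E'[\one_\G\Gamma]\le2^{n+1}\Bigl(\frac{1-y}{1-y/2}\Bigr)^\ell
\le2^{n+1}e^{-y\ell/2}\le2^{n+1}e^{-2\lambda\ell}.\qedhere
\]
\end{proof}

We can now bound the susceptibility. The proof combines a random-cluster representation\cite{FK} of the field with van den Berg's idea of exchanging two independent samples on part of the system\cite{vdB}.

\begin{proposition}\label{prop:chi}
If $T$ is sufficiently large in terms of $K$, then $\E[\chi_N(x)\mid\G]\le2$ for large $N$, uniformly for $x$ in compact subsets of $(0,\infty)$.
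\end{proposition}

\begin{proof}
\emph{Pinning.} Generate $\pi_\rho$ by pinning each vertex to $+1$ with probability $\rho$ and giving the others uniform signs. Let $P$ be the pinned set. Under $\mu$, the pair $X=(\omega,P)$ has weight
\begin{equation}\label{eq:weight}
c_\omega\,\rho^{|P|}(1-\rho)^{N-|P|}\,2^{-r(X)},
\end{equation}
where $r(X)$ is the rank of the active equations in the unpinned variables. Given $X$, the configuration $\tau$ is a uniform solution of this linear system. So $f_B(X)$, the conditional mean of $\tau_B$, is $0$ or $1$.

Pinning one more vertex lowers the rank by $0$ or $1$. Thus, given $\omega$ and the status of all other vertices, a vertex is pinned with probability between $\rho$ and $2\rho$. For independent samples $X,X'$ and any vertex set $I$, it follows that
\begin{equation}\label{eq:pin}
\mu^{\otimes2}(I\cap P\cap P'=\emptyset\mid\omega,\omega')\le(1-\rho^2)^{|I|},\qquad
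\mu^{\otimes2}(I\subset P\cup P'\mid\omega,\omega')\le(4\rho)^{|I|}.
\end{equation}

\emph{Exchange.} For $i\ne j$, the covariance of $\tau_i$ and $\tau_j$ is the mean of
\begin{equation}\label{eq:cov}
f_{ij}(X)-f_i(X)f_j(X').
\end{equation}
The variable $X$ has one coordinate for each bundle and each vertex. Condition on the unordered pair of values of $X$ and $X'$ at every coordinate. Call a choice of one of these two values at every coordinate \emph{compatible}. Say that $i$ and $j$ are \emph{separated} if the coordinates split into two parts such that, on compatible choices:
\begin{itemize}
\item the weight (\ref{eq:weight}) is a function of the first part times a function of the second;
\item $f_i$ depends only on the first part, $f_j$ only on the second, and $f_{ij}=f_if_j$.
\end{itemize}
In that case, exchanging $X$ and $X'$ on the second part preserves their conditional law and reverses the sign of (\ref{eq:cov}). Irregular samples are exponentially rare, so
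\begin{equation}\label{eq:chi}
\E[\one_\G\chi_N]\le1+\Delta+o(1),\qquad
\Delta=\frac1N\sum_{i\ne j}\E\bigl[\one_\G\,\mu^{\otimes2}(\omega,\omega'\text{ regular; $i,j$ not separated})\bigr].
\end{equation}
We show that $\Delta\le1/9$. Two different splittings are used, one on each side of a value $\rho_0=\rho_0(K)\le1/4$.

\emph{Weak fields: $\rho\le\rho_0$.} Let $Q=P\cup P'\cup\{i,j\}$. Call a set $Y$ of blocks a \emph{relation} if $\odd(Y)\subset Q$. The relations form a vector space. Divide their union into connected \emph{pieces}, two blocks being adjacent if they share a vertex. The part of a relation inside one piece is again a relation. Form a graph by joining each piece to its vertices and to each open bundle that contains one of its blocks.

For a compatible choice $\tilde X=(\tilde\omega,\tilde P)$ and $B\subset\{i,j\}$, Eq.~(\ref{eq:fourier}) gives
\[
2^{-r(\tilde X)}f_B(\tilde X)=|E_{\tilde\omega}|^{-1}\,\#\{Y\in E_{\tilde\omega}:\ \odd(Y)\triangle B\subset\tilde P\}.
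\]
Every $Y$ counted here is a relation, and $|E_{\tilde\omega}|$ is a product over bundles. The condition $Y\in E_{\tilde\omega}$ is imposed bundle by bundle. For a bundle that is not open, it only excludes the tails. So the count factorizes over the components of the graph, and vertices in different components are separated.

If $i$ and $j$ are not separated, there is therefore a path $i,U_0,a_1,U_1,\dots,a_l,U_l,j$ with $l\ge0$, through distinct pieces and distinct open bundles. Let $n$ be the total number of blocks in these pieces. Each interior piece meets two bundles and so has at least two blocks. Hence $n\ge2l$.

A piece with $u$ blocks has at least $6+(u-1)/2$ vertices in $Q$. For $u=1$ this holds because the block is itself a relation. For $u\ge2$, the relations inside the piece have average size $u/2$ and include the empty one. So one of them has at least $\lfloor u/2\rfloor+1$ blocks. On $\G$ this gives at least $3\lfloor u/2\rfloor+4\ge6+(u-1)/2$ vertices in $Q$. Different pieces share no vertices, so the number of vertices of $P\cup P'$ in the $n$ blocks is at least
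\[
6(l+1)+\tfrac12(n-l-1)-2\ge6l+n/4.
\]
For $n$ given blocks, Eq.~(\ref{eq:pin}) bounds the probability of this, given $\omega$ and $\omega'$, by $2^{Kn}(4\rho)^{6l+n/4}$.

To count the paths, take a spanning tree of each piece, and join consecutive pieces by an edge between two blocks of the bundle between them. This gives a tree on $n$ distinct blocks. It has $l$ bundle edges, and each other edge records two slots that hold the same vertex. The presence of these coincidences involves at most $n$ tails, so Lemma~\ref{lem:open} applies with $W=\{a_1,\dots,a_l\}$. Besides the factor $2^n$ from that lemma, the union bound has the following factors.
\begin{itemize}
\item There are at most $8^n$ rooted plane trees with marked bundle edges. There are $2m\le N$ choices of the root block, and at most $(Kn)^2$ choices of the slots of $i$ and $j$.
\item For a slot edge, the choice of the next block and of the two slots, times the probability of the coincidence, is at most $2mK^2/(N-K)\le K^2$.
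\item For an edge in a bundle of size $k$, the choice of the next block, times the factor from Lemma~\ref{lem:open}, is at most $80ke^{-\lambda k}\le80/\lambda\le2560\,e^K\rho^{-6}$.
\end{itemize}
The powers $\rho^{-6l}$ and $\rho^{6l}$ cancel. Thus $\Delta\le\sum_{n\ge1}(C_K\rho^{1/4})^n$, where $C_K$ depends only on $K$. We choose $\rho_0$ with $C_K\rho_0^{1/4}\le1/10$, and then $\Delta\le1/9$.

\emph{All other fields: $\rho>\rho_0$.} Call a vertex \emph{loose} if it is not in $P\cap P'$. A \emph{link} is either an open bundle or a head of a bundle that is not open. Join each link to its loose vertices. For a compatible choice, all unpinned vertices are loose and every active equation lies within a link. The linear system therefore splits over the components of this graph, and its rank is additive. Again, vertices in different components are separated.

If $i$ and $j$ are not separated, they are joined by a path with $l+1$ distinct loose vertices and $l\ge1$ distinct links. Distinct links have no slots in common. There are at most $N^{l+1}$ choices of the vertices. Choose also the links, and an ordered pair of slots in each. These slots hold the prescribed vertices with probability at most $(N-K)^{-2l}$. Let $W$ be the set of bundles among the links. Apply Eq.~(\ref{eq:pin}), and then Lemma~\ref{lem:open} with $n\le2|W|$. There are $m$ heads and $m/(Tk_t)$ bundles of size $k_t$, so $\Delta\le\sum_{l\ge1}\theta^l$ with
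\[
\theta=\frac{N(1-\rho^2)}{(N-K)^2}\Bigl[30m+\sum_{t=1}^T\frac{m}{Tk_t}(Kk_t)^2\,160\,e^{-\lambda k_t}\Bigr].
\]
The spread of the sizes enters here. Since $k_t=2(k_t-k_{t-1})$,
\[
\sum_{t=1}^Tk_te^{-\lambda k_t}\le2\int_0^\infty e^{-\lambda z}\,dz=\frac2\lambda,
\]
whatever the value of $T$. Also $(1-\rho^2)/\lambda\le32e^K\rho_0^{-6}$. Therefore
\[
\theta\le(1+o(1))\,\alpha\Bigl[30+\frac{10240\,K^2e^K}{T\rho_0^6}\Bigr].
\]
For $T$ large in terms of $K$ this is at most $1/10$, so again $\Delta\le1/9$. Since $\G$ holds w.h.p., Eq.~(\ref{eq:chi}) proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Put $\phi_N(x)=N^{-1}\E[\ln Z(x)\mid\G]$. Because $2\le w_a\le2^{k_a+1}$, we have $\ln\Xi=O(N)$, and changing one row changes $\ln\Xi$ by at most $k_T\ln2$. The bounded differences inequality and Eq.~(\ref{eq:Z}) show that $N^{-1}\ln Z(x)-\phi_N(x)\to0$ in probability. So the limiting free entropies are exactly the limit points of $\phi_N$. The functions $\phi_N$ are even, convex, $1$-Lipschitz and bounded at $0$. Hence every sequence of them has a convergent subsequence.

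Let $\phi$ be a limit. It is convex, and by Proposition~\ref{prop:chi} the function $\phi(x)-x^2$ is concave on $(0,\infty)$. So $\phi'$ exists and is $2$-Lipschitz there. Lemma~\ref{lem:rough} gives $0\le\phi'(x)\le(\tanh x)^{1/3}$ for small $x>0$. As $\phi$ is even, it is also differentiable at $0$, with $\phi'(0)=0$. This proves Eq.~(\ref{eq:lip}).

The G\"artner--Ellis theorem\cite{DZ} states that a finite and differentiable limit of scaled log-moment generating functions yields a large deviation principle, whose rate function is the Legendre transform of that limit. We apply it to the overlap of two uniform solutions, along subsequences on which the convergence is almost sure. It gives
\[
s(q)=\inf_x\,[\phi(x)-xq].
\]
This function is finite and continuous on $[-1,1]$, because $\phi(x)\ge|x|$. The Legendre transform of a convex function with $2$-Lipschitz derivative is strongly convex with parameter $1/2$. Hence $s(q)+q^2/4$ is concave.
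\end{proof}

\section{Discussion}

The shape of the pair entropy does not decide whether a random CSP is clustered. In our example $s(q)$ is strictly concave, and strictly decreasing on $[0,1]$, far inside the clustered phase. The two parts of Theorem~\ref{thm} are compatible because the pairs at distances between $N/K^2$ and $N/K$ consist of exponentially rare solutions. Through these solutions the binding field takes the overlap continuously from $0$ to $1$, although a typical solution has no other solution at those distances.

Ref.~\cite{Zhou} also detects heterogeneity by counting solutions around one typical reference solution. That count does detect our clusters, since it vanishes on a whole interval of distances. The two tests coincide for XORSAT by gauge symmetry, and our example shows that in general they can disagree over an arbitrarily wide range of densities. The values of $\alpha_{cm}$ computed in Ref.~\cite{Zhou} for $K$-SAT and $K$-XORSAT are not affected.

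A weaker connection between clusters and the binding field does hold for every CSP. It follows directly from the Gibbs variational principle.

\begin{proposition}
Partition any nonempty solution space into sets of relative sizes $p_C$, and suppose $\Sigma=-N^{-1}\sum_Cp_C\ln p_C>0$. Let $q_0$ be the mean overlap of two independent uniform solutions. Let $q_1$ be the mean overlap of two independent uniform solutions from the same set $C$, chosen with probability $p_C$. Then
\[
\sup_{x\ge0}\chi_N(x)\ge\frac{(q_1-q_0)^2}{2\Sigma}.
\]
\end{proposition}

\begin{proof}
Jensen's inequality gives $q_1\ge q_0$. The law of the second pair has relative entropy $N\Sigma$ with respect to that of the first. Hence $N^{-1}\ln[Z(x)/Z(0)]\ge xq_1-\Sigma$. If $\chi^*$ denotes the supremum, Taylor's formula bounds the left side by $xq_0+\chi^*x^2/2$ for $x\ge0$. Take $x=(q_1-q_0)/\chi^*$.
\end{proof}

So the susceptibility cannot stay bounded on the approach to a condensation point, where the complexity $\Sigma$ vanishes, if $q_1-q_0$ stays bounded away from zero. Theorem~\ref{thm} shows that clustering alone forces no such divergence.

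Our construction has limitations. The arity of the predicate is independent of $N$ but very large. We have treated only zero temperature. We have controlled all limit points of the free entropy without proving that they coincide. It would be interesting to know how many bundle sizes are really needed, and whether $\alpha_{cm}\le\alpha_d$ holds for all predicates of small arity, or for all predicates that are symmetric in their arguments.

\end{document}
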